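# A Sklar-type theorem for the cross ratio function

Claude

*Autonomous unpublished manuscript*

**Abstract** The cross ratio function is widely modeled and estimated as a description of the dependence between two event times. We determine in what sense it is a parameter of their joint distribution. First, every distribution on the plane is determined by its margins and its cross ratio, provided that the cross ratio is recorded as a measure. No smoothness, positivity or continuity is needed. Second, for arbitrary margins, every nonnegative function or measure satisfying a weak integrability condition is the cross ratio of exactly one distribution, the ratio being matched wherever it is defined. Third, for two distributions with the same margins and with cross ratio functions, the uniform distance between the survival functions is at most five times the square root of the $L^1$ distance between the cross ratios, taken under the product of the margins. The exponent is optimal. We also characterize the cross ratio functions of positive densities on a bounded follow-up window, and extend the representation to any dimension by means of locally bounded conditional cross ratios.

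**Keywords** Copula · Cross ratio function · Identifiability · Local dependence · Variation independence

## 1 Introduction

Let $(T_1,T_2)$ be a pair of event times with joint density $f$ and joint survival function $S$. Clayton (1978) measured their association at $(s,t)$ by the cross ratio function

$$
\theta(s,t)=\frac{\lambda(s\mid T_2=t)}{\lambda(s\mid T_2>t)}=\frac{S(s,t)f(s,t)}{\partial_sS(s,t)\,\partial_tS(s,t)}, \tag{1}
$$

where $\lambda$ denotes a conditional hazard rate of $T_1$. Oakes (1989) showed that $(\theta-1)/(\theta+1)$ is a local version of Kendall's tau.

Much of the later work treats $\theta$ as a free surface. Nan et al. (2006) take it to be piecewise constant, Hu et al. (2011) take its logarithm to be a polynomial, and Hu et al. (2019) add covariates. Abrams et al. (2020) estimate it nonparametrically by Bernstein polynomials, an approach continued by Abrams et al. (2024) and Sercik et al. (2026). Three questions underlie all of these methods.

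1. Does the surface, together with the margins, determine the joint distribution?
2. Does a postulated or estimated surface belong to any distribution?
3. If the surface is nearly correct, is that distribution nearly correct?

For copulas these questions are answered by the theorem of Sklar (1959). For the cross ratio they concern a nonlinear hyperbolic equation, namely (1) read as an equation for $S$. This equation has been solved explicitly when $\theta$ is constant (Clayton 1978; Oakes 1982), a function of $S$ (Oakes 1989), or constant on rectangles (Nan et al. 2006). In a finite table the cross ratios are the continuation odds ratios (see Douglas et al. 1990), and the table can be rebuilt cell by cell.

For bounded $\theta$, the classical method of successive approximations gives a unique local solution, with estimates that deteriorate as $\sup\theta$ grows or $S$ decreases. This already excludes the Gumbel copula, whose cross ratio is unbounded at the origin. We know of no general answer to the three questions.

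In this paper we answer them for arbitrary margins $F_1$ and $F_2$. The central result is an inequality that holds for any two distributions with the same margins. If they have cross ratio functions $\theta$ and $\theta'$, it gives

$$
\sup_{s,t}|S(s,t)-S'(s,t)|\le 5\left(\iint|\theta-\theta'|\,dF_1\,dF_2\right)^{1/2}, \tag{2}
$$

and 5 can be replaced by 2 for continuous margins. The bound involves neither the size nor the smoothness of the cross ratios.

In Sect. 2 we define the cross ratio of an arbitrary distribution. The inequality is stated in Sect. 3 and discussed in Sect. 4. Section 5 contains the uniqueness and existence theorems. Section 6 explains how to pass from a fitted surface to a distribution, and Sect. 7 gives examples. The theorems and the corollary are proved in the Appendix.

## 2 The cross ratio measure

Let $P$ be any distribution on $\mathbb R^2$, with margins $\mu$ and $\nu$. Their distribution functions are $F_1,F_2$, and $S_i=1-F_i$. For points of the plane, $y\le x$ and $y<x$ mean that the inequality holds in both coordinates. For $x=(s,t)$ put $I_x=\{y:y\le x\}$ and

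$$
S(x)=P(T_1>s,T_2>t),\quad A(x)=P(T_2>t\mid T_1=s),\quad B(x)=P(T_1>s\mid T_2=t).
$$

We use regular conditional distributions. A set is called *negligible* if it is contained in $(N_1\times\mathbb R)\cup(\mathbb R\times N_2)$ with $\mu(N_1)=\nu(N_2)=0$. The functions $A$ and $B$ are determined outside a negligible set.

If $P$ is absolutely continuous and $g=dP/d(\mu\otimes\nu)$, then (1) reads $\theta=Sg/(AB)$. In general we therefore put

$$
\Gamma(dx)=S(x)P(dx),\qquad \Theta_P(dx)=\frac{\Gamma(dx)}{A(x)B(x)}, \tag{3}
$$

with $1/0=\infty$, and call $\Theta_P$ the *cross ratio measure* of $P$. For a positive density it equals $\theta\cdot(\mu\otimes\nu)$.

The interpretation of Oakes (1989) is retained. If $T$ and $T^*$ are independent with distribution $P$, then $\Gamma$ is the distribution of their componentwise minimum on the concordance event $\{T<T^*\}$. Likewise, $AB\cdot(\mu\otimes\nu)$ is its distribution on the discordance event $\{T_1<T_1^*,\ T_2>T_2^*\}$.

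Now let $\Theta$ be a given $\sigma$-finite measure that vanishes on negligible sets. We say that $P$ *has cross ratio* $\Theta$ if

$$
S\,dP=AB\,d\Theta. \tag{4}
$$

A Borel function $\theta\ge0$ is identified with the measure $\theta\cdot(\mu\otimes\nu)$. Equation (4) does not restrict $\Theta$ on $\{AB=0\}$, where the ratio (1) is undefined. This is unavoidable: for a constant $\theta<1$, Clayton's survival function already vanishes at finite times.

We call $\Theta$ *admissible* for $(\mu,\nu)$ if it vanishes on negligible sets and

$$
\int\alpha(s)\beta(t)\,\Theta(ds,dt)<\infty\quad\text{for some Borel functions }\alpha,\beta>0. \tag{5}
$$

Condition (5) can be replaced by the following one:

$$
\text{for each }\delta>0\text{ there are }U,V\text{ with }\mu(U),\nu(V)>1-\delta\text{ and }\Theta(U\times V)<\infty. \tag{6}
$$

Indeed, level sets of $\alpha$ and $\beta$ give (6). Conversely, take $\delta=2^{-j}$ in (6) and intersect the tails of the two sequences of sets. This gives increasing sets $U_j,V_j$ whose probabilities tend to one, with $c_j=\Theta(U_j\times V_j)<\infty$. Then (5) holds for $\alpha=\sum_j2^{-j}(1+c_j)^{-1}1_{U_j}$ and the analogous $\beta$, redefined on the null sets where they vanish.

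Every $\theta\in L^1(\mu\otimes\nu)$ is admissible. For margins on $(0,\infty)$, so is every $\theta$ that is bounded on compact subsets of $(0,\infty)^2$, however fast it grows near the boundary.

## 3 A comparison inequality

Let $P$ and $P'$ have the same margins, and let primes denote the quantities belonging to $P'$. Define

$$
G_+=\{A>A',\ B>B'\},\qquad G_-=\{A<A',\ B<B'\},
$$

and the finite measure

$$
E=1_{G_+}(\Gamma'-\Gamma)^++1_{G_-}(\Gamma-\Gamma')^+. \tag{7}
$$

This measure is symmetric in $P$ and $P'$. It charges only places where one distribution produces both more concordant pairs and fewer discordant pairs than the other.

**Theorem 1** *Let $P$ and $P'$ be any two distributions on $\mathbb R^2$ with the same margins.*

*(a) For every $x$,*

$$
|S(x)-S'(x)|\,\min\{S(x),S'(x)\}\le E(I_x).
$$

*(b) For every $x$, $|S(x)-S'(x)|\le5\,E(I_x)^{1/2}$. If both margins are continuous, 5 can be replaced by 2.*

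*(c) If $P$ and $P'$ have cross ratios $\Theta$ and $\Theta'$ in the sense of (4), then*

$$
E\le\min(AB,A'B')\,|\Theta-\Theta'|\le|\Theta-\Theta'|.
$$

*In particular, (2) holds.*

Here $|\Theta-\Theta'|$ is defined through densities with respect to $\Theta+\Theta'$.

## 4 Discussion on Theorem 1

We compare the result with other representations of dependence (Sect. 4.1), and then consider the boundary (Sect. 4.2) and sharpness (Sect. 4.3).

### 4.1 Other representations

Dabrowska (1988) and Prentice and Cai (1992) express $S$ through its margins and a bivariate hazard or covariance measure. In the smooth case Dabrowska's measure has density $(\theta-1)\,\partial_s\ln S\,\partial_t\ln S$. It contains the unknown conditional hazards, so her formula does not recover $S$ from $\theta$. Nor can this measure be chosen freely.

The local dependence function of Holland and Wang (1987) and the representation of Geenens (2023) describe a different object, the density up to factors depending on one variable. They require a dominating product measure.

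Two standard ideas enter our proof. Lemma 1 below is a version, for signed measures, of the $L^1$ contraction familiar from order-preserving conservative systems (see Crandall and Tartar 1980). It is followed by an argument of Gronwall type. Equation (4) is not itself order preserving, and the usual Gronwall lemma would give constants exponential in $1/S$. The universal constant arises because the Gronwall kernel is essentially $dP/S$, while $S$ is the survival function of the same $P$.

### 4.2 Boundary effect

For the Gumbel survival copula with parameter $\gamma>1$ and unit exponential margins,

$$
\theta(s,t)=1+(\gamma-1)(s^\gamma+t^\gamma)^{-1/\gamma}.
$$

The singularity lies on the axes, where the boundary data for (1) are given. Theorem 1 is not affected by it.

Errors near the boundary also have limited influence, whatever their size. Since $E\le P+P'$, two distributions with uniform margins on $(0,1)$ and cross ratio functions $\theta,\theta'$ satisfy, for $0<r<1/2$,

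$$
\sup|S-S'|\le2\left(8r+\int_r^{1-r}\!\!\int_r^{1-r}|\theta-\theta'|\,ds\,dt\right)^{1/2}. \tag{8}
$$

### 4.3 Sharpness

The constant 1 in (a) is optimal. Let both margins put mass $1/4$ at 0 and $3/4$ at 1. Take $x=(0,0)$, $P\{x\}=0$ and $P'\{x\}=p$. The two sides of (a) are $p/2$ and $p(1/2+p)$, and $p$ can be arbitrarily small.

The exponent $1/2$ in (2) is optimal even for continuous margins and $1\le\theta,\theta'\le2$. The survival copula $C(u,v)=(u^{-1}+v^{-1}-1)^{-1}$ has cross ratio 2. Let $C'=C$ outside $[0,h]^2$, and let

$$
C'(u,v)=C(u,h)C(h,v)/C(h,h)\quad\text{on }[0,h]^2.
$$

Then $C'$ is a copula, with cross ratio 1 on this square and 2 elsewhere. The integral in (2) is $h^2$, whereas

$$
(C-C')(h/2,h/2)=\frac{h}{(4-h)(3-h)^2}\ge\frac h{36}.
$$

## 5 Representation by margins and cross ratio

Uniqueness requires no conditions.

**Theorem 2** *Two distributions on $\mathbb R^2$ with the same margins and the same cross ratio measure (3) are equal. If the margins are the same and the cross ratio measures agree on $I_x$, then the distributions agree on $I_x$.*

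The next theorem shows that the cross ratio can be prescribed freely.

**Theorem 3** *Let $\mu$ and $\nu$ be any distributions on $\mathbb R$.*

*(a) For every admissible $\Theta$ there is exactly one distribution with margins $\mu,\nu$ that satisfies (4).*

*(b) Conversely, let $P$ have margins $\mu,\nu$, and assume that $AB>0$ on $\{S_1>0\}\times\{S_2>0\}$, outside a negligible set. Then $\Theta_P$ is admissible, and $P$ is the distribution given by (a) for $\Theta=\Theta_P$.*

**Remark 1** For margins on $(0,\infty)$, a locally bounded $\theta$ is admissible whatever the margins are. A regression model with such cross ratios can therefore be combined with any models for the two margins. Each parameter value then gives exactly one distribution.

We now return to the absolutely continuous setting of (1).

**Theorem 4**

*(a) Let $\mu$ and $\nu$ be distributions on $(0,\infty)$ with positive densities, and let $\theta:(0,\infty)^2\to(0,\infty)$ be continuous. There is exactly one absolutely continuous distribution with these margins for which the ratio (1) is defined and equal to $\theta$ almost everywhere on $\{S>0\}$. If $\theta\ge1$, then $S\ge S_1S_2$ and the density is positive almost everywhere on $(0,\infty)^2$.*

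*(b) Let $W=(0,\ell)^2$ with $\ell<\infty$, and let $\theta:W\to(0,\infty)$ be a Borel function. The following are equivalent.*

- *There is an absolutely continuous distribution on $(0,\infty)^2$ whose density is positive, and whose ratio (1) equals $\theta$, almost everywhere on $W$.*
- *There are Borel functions $\alpha,\beta>0$ with $\iint_W\alpha(s)\beta(t)\theta(s,t)\,ds\,dt<\infty$.*

Because Theorem 3 allows arbitrary margins, it can be applied to conditional distributions. We arrange these as in a canonical vine (Joe 1996; Bedford and Cooke 2002).

**Theorem 5** *Let $\mu_1,\dots,\mu_d$ be any distributions on an open interval $O$. For $i<j$, let $\theta_{ij}:O^{i-1}\times O^2\to[0,\infty)$ be Borel and bounded on compact sets. There is exactly one distribution of $(T_1,\dots,T_d)$ with these margins such that, for all $i<j$, the conditional distribution of $(T_i,T_j)$ given $T_1,\dots,T_{i-1}$ almost surely has cross ratio function $\theta_{ij}(T_1,\dots,T_{i-1};\cdot,\cdot)$ in the sense of (4).*

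## 6 Computational formulas

Two known formulas make the distribution in Theorem 3 computable.

For margins with finite support, visit the cells in lexicographic order. At $x=(s,t)$, the quantities $n=P(T\ge x)$, $r=P(T_1=s,T_2\ge t)$ and $c=P(T_1\ge s,T_2=t)$ are known from earlier cells. The mass $p=P\{x\}$ is the root in $[(r+c-n)^+,\min(r,c)]$ of

$$
p(n-r-c+p)=\theta(x)(r-p)(c-p).
$$

For continuous margins, suppose that $\theta=c\ne1$ on a rectangle with lower corner $(s_0,t_0)$. On the part of the rectangle where $S>0$,

$$
S(s,t)^{1-c}=S(s,t_0)^{1-c}+S(s_0,t)^{1-c}-S(s_0,t_0)^{1-c},
$$

with logarithms in place of powers if $c=1$ (Nan et al. 2006). Any integrable $\theta$ can be approximated by step functions, and (2) bounds the resulting error.

The next result concerns fitted surfaces on the quantile scale.

**Corollary 1** *Let the margins be uniform on $(0,1)$. Let $\theta_n,\theta$ be admissible functions, with distributions $P_n,P$. Assume that $\int_K|\theta_n-\theta|\to0$ for every compact $K\subset(0,1)^2$. Then the survival functions converge uniformly. If $P$ is absolutely continuous, then $P_n\to P$ in total variation.*

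By passing to subsequences, the same statement holds with convergence in probability. An admissible estimator of the cross ratio that is $L^1$ consistent in the interior thus yields a consistent estimator of the whole copula, and this estimator is itself a copula.

## 7 Examples

### 7.1 Simultaneous failures

Let $S(s,t)=\exp\{-s-t-\max(s,t)\}$ for $s,t>0$, a Marshall–Olkin distribution. The ratio (1) equals 1 off the diagonal, as it does under independence. The measure $\Theta_P$ has an additional component on the diagonal. Theorem 2 would therefore be false if only the almost everywhere defined ratio were recorded.

### 7.2 Extreme-value copulas

Let $P$ have unit exponential margins and a positive density on $(0,\infty)^2$. Multiply the componentwise minimum of $n$ independent copies by $n$. The result has survival function $S(s/n,t/n)^n$, the same margins as $P$, and cross ratio

$$
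1+\{\theta(s/n,t/n)-1\}/n.
$$

By Theorem 2, the survival copula is an extreme-value copula if and only if this function equals $\theta$ almost everywhere for every $n$. In particular, homogeneity of degree $-1$ of $\theta-1$ forces an extreme-value copula.

### 7.3 A function that is not a cross ratio

Admissibility cannot be dropped from Theorem 3(a). Take uniform margins on $(0,1)$ and $\theta(s,t)=1/|s-t|$, and suppose that $P$ satisfies (4).

By Theorem 1, $P$ is exchangeable. It has a density on $\{S>0\}$, and the part of the diagonal where $S=0$ has no mass. Hence $P(T_2>T_1)=1/2$. There are then a number $c>0$ and a set $U$ of positive measure with $A(s,s+c)\ge c$ for $s\in U$.

Since $B(s,t)=A(t,s)$, we have $AB\ge c^2$ whenever $s,t\in U$ and $|s-t|<c$. The Lebesgue measure of $U\cap(U+r)$ tends to that of $U$ as $r\to0$. It follows that $\iint AB\theta=\infty$, which contradicts (4).

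### 7.4 A larger cross ratio can lower joint survival

Let both margins put masses $1/4,1/4,1/2$ on $1,2,3$. Take $\theta(1,2)=\theta(2,1)=L$ and $\theta(2,2)=1$. As $L\to\infty$, the recursion of Sect. 6 gives $S(2,2)\to4/9$ if $\theta(1,1)=1$, and $S(2,2)\to1/3$ if $\theta(1,1)=L$. Ordered cross ratio surfaces therefore need not give ordered survival functions.

## 8 Discussion

Given the margins, the cross ratio measure loses no information about the joint distribution. Any admissible cross ratio can be prescribed, and the resulting distribution depends on it with a universal modulus of continuity. These properties support modeling and estimating the surface directly.

Two questions remain. We have not characterized which inadmissible measures are cross ratios of distributions with $AB=0$ on a non-negligible part of $\{S_1>0\}\times\{S_2>0\}$. Also, the limit theorems of Abrams et al. (2020) are pointwise. Applying Corollary 1 or (8) to their estimator requires an integrated error bound, which we have not derived.

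## Appendix: Proofs of Theorems 1–5

We start with a lemma on signed measures. Let $D$ be a finite signed measure on $\mathbb R^2$ such that $|D|$ vanishes on negligible sets. Disintegrate it as

$$
D(ds,dt)=\mu(ds)D_1(s,dt)=\nu(dt)D_2(t,ds).
$$

For $x=(s,t)$, put

$$
a(x)=-D_1(s,(-\infty,t]),\quad b(x)=-D_2(t,(-\infty,s]),\quad z(x)=D(I_x),\quad z_-(x)=D\{y:y<x\},
$$

$$
N(x)=\frac12\int_{(-\infty,s]}|a(u,t)|\,\mu(du)+\frac12\int_{(-\infty,t]}|b(s,v)|\,\nu(dv).
$$

**Lemma 1** *Let $H_+=\{a>0,\ b>0,\ z\le z_-\}$ and $H_-=\{a<0,\ b<0,\ z\ge z_-\}$. Then*

$$
|z(x)|\le N(x)\le D(H_-\cap I_x)-D(H_+\cap I_x).
$$

**Proof** Without the absolute values, both integrals in $N(x)$ equal $-z(x)$. This gives the first inequality.

Let $h$ be right-continuous and of bounded variation. For a convex $C^1$ function $\phi$, the Stieltjes chain rule gives $d\phi(h)\le\phi'(h)\,dh$, convexity being used at the jumps. Approximate the absolute value uniformly by such functions, with derivatives converging boundedly to the sign function. The limiting derivative at zero can be chosen as either $1$ or $-1$. Hence, as measures,

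$$
d|h|\le dh\ \text{ on }\{h\ge0\},\qquad d|h|\le-dh\ \text{ on }\{h\le0\}. \tag{9}
$$

Define the finite signed measure

$$
J(ds,dt)=\mu(ds)\,d_t|a(s,t)|+\nu(dt)\,d_s|b(s,t)|.
$$

Then $J(I_x)=2N(x)$. By (9), the first term of $J$ is at most $-D$ on $\{a\ge0\}$ and at most $D$ on $\{a\le0\}$. The same holds for the second term with $b$ in place of $a$. Thus

$$
J\le0\ \text{ on }\{ab\le0\},\qquad J\le-2D\ \text{ on }\{a,b>0\},\qquad J\le2D\ \text{ on }\{a,b<0\}.
$$

It remains to show that $J\le0$ on $\{a,b>0\}\setminus H_+$. The corresponding statement for $H_-$ follows on replacing $D$ by $-D$.

Let $x=(s,t)$ belong to this set, and put $a_0=\mu\{s\}a(x)$, $b_0=\nu\{t\}b(x)$ and $e=-D\{x\}$. Inclusion–exclusion on the two edges of $I_x$ gives

$$
0<z(x)-z_-(x)=e-a_0-b_0.
$$

So $x$ is an atom of $D$, and the set in question is countable. Moreover,

$$
J\{x\}=a_0-|a_0-e|+b_0-|b_0-e|=2(a_0+b_0-e)<0.\qquad\square
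$$

**Proof of Theorem 1** Take $D=P-P'$. Since the margins agree, $z=S-S'$, $a=A-A'$ and $b=B-B'$. In particular, $H_\pm\subset G_\pm$. We use the identity

$$
\Gamma-\Gamma'=S'D+zP. \tag{10}
$$

(a) On $H_+$, (10) gives $-S'D\le E+z_-P$. On $H_-$, it gives $S'D\le E-z_-P$. On $\{S'>0\}$ define

$$
M(dy)=\frac{E(dy)+|z_-(y)|\,P(dy)}{S'(y)}.
$$

Fix $x$ with $S'(x)>0$. Then $M(I_x)<\infty$, and Lemma 1 yields

$$
|z(y)|\le N(y)\le M(I_y)\qquad(y\le x). \tag{11}
$$

Letting points increase strictly to $y$, we get $|z_-(y)|\le M\{w:w<y\}$. By Fubini's theorem,

$$
\begin{aligned}
\int_{I_x}S'\,dM&\le E(I_x)+\int_{I_x}P\{y:w<y\le x\}\,M(dw)\\
&\le E(I_x)+\int_{I_x}\{S(w)-S(x)\}\,M(dw).
\end{aligned}
$$

Therefore

$$
\int_{I_x}\{S(x)-z(w)\}\,M(dw)\le E(I_x)\qquad\text{whenever }S'(x)>0. \tag{12}
$$

By symmetry it suffices to prove (a) when $S(x)>S'(x)>0$. Put $\bar z=\sup_{I_x}z$ and choose $x_k\le x$ with $z(x_k)\to\bar z$. For $w\le x_k$,

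$$
S(x_k)-z(w)\ge S'(x)+z(x_k)-\bar z,
$$

and the right-hand side is positive for large $k$. Applying (11) and (12) at $x_k$ gives

$$
\{S'(x)+z(x_k)-\bar z\}\,z(x_k)\le E(I_x).
$$

In the limit, $S'(x)z(x)\le S'(x)\bar z\le E(I_x)$.

(b) Fix $x=(s,t)$ and $\delta>0$. Put $\varepsilon=E(I_x)$ and $m=\min(S,S')$. If $m(x)>\delta$, then $|z(x)|\le\varepsilon/\delta$ by (a). Otherwise define successively

$$
s_0=\inf\{u:m(u,t)\le\delta\},\qquad t_0=\inf\{v:m(s_0,v)\le\delta\}.
$$

If $s_0=-\infty$, then $S_2(t)\le\delta$. If $s_0$ is finite and $t_0=-\infty$, then $S_1(s)\le\delta$. In both cases $|z(x)|\le\delta$.

In the remaining case, $x_0=(s_0,t_0)\le x$ satisfies $m(x_0)\le\delta$ by right-continuity, while $m>\delta$ on $I_{x_0}\setminus\{x_0\}$. Thus $|z|\le\varepsilon/\delta$ on the latter set, and

$$
|z(x)|\le\max\{S(x_0),S'(x_0)\}\le\delta+|z(x_0)|.
$$

For continuous margins $z$ is continuous. Hence in all cases $|z(x)|\le\delta+\varepsilon/\delta$, and the infimum over $\delta$ is $2\sqrt\varepsilon$.

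For general margins we claim that $|z(x_0)|\le3\varepsilon/\delta+\sqrt\varepsilon$. By symmetry we may assume that $z(x_0)>3\varepsilon/\delta$. Then

$$
\mu\{s_0\}a(x_0)=z(s_0-,t_0)-z(x_0)<0,
$$

and likewise $\nu\{t_0\}b(x_0)<0$. So $x_0\in G_-$. Inclusion–exclusion gives $D\{x_0\}\ge z(x_0)-3\varepsilon/\delta>0$. By (10),

$$
\varepsilon\ge(\Gamma-\Gamma')\{x_0\}\ge z(x_0)P\{x_0\}\ge\{z(x_0)-3\varepsilon/\delta\}^2.
$$

This proves the claim. Hence $|z(x)|\le\delta+3\varepsilon/\delta+\sqrt\varepsilon$ in all cases. The infimum over $\delta$ is $(1+2\sqrt3)\sqrt\varepsilon\le5\sqrt\varepsilon$.

(c) On $G_+$ we have $A'B'\le AB$, so

$$
\Gamma'-\Gamma=A'B'\Theta'-AB\Theta\le A'B'\,|\Theta-\Theta'|.
$$

The argument on $G_-$ is symmetric. $\square$

**Proof of Theorem 2** Let $G\subset G_+\cap I_x$ be a Borel set. On $G$ we have $AB>A'B'\ge0$, and therefore

$$
\Gamma(G)=\int_GAB\,d\Theta_P=\int_GAB\,d\Theta_{P'}=\int_G\frac{AB}{A'B'}\,d\Gamma'\ge\Gamma'(G).
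$$

Similarly $\Gamma\le\Gamma'$ on $G_-\cap I_x$. Thus $E(I_x)=0$, and Theorem 1(b) gives $S=S'$ on $I_x$. As the margins agree, so do the joint distribution functions on $I_x$. $\square$

For existence we first solve (4) with the factor $S$ removed. A *subcoupling* is a measure $Q$ on $\mathbb R^2$ whose margins are at most $\mu$ and $\nu$. Write $Q=\mu(ds)Q_1(s,dt)=\nu(dt)Q_2(t,ds)$ with subprobability kernels, and put

$$
A_Q(s,t)=1-Q_1(s,(-\infty,t]),\qquad B_Q(s,t)=1-Q_2(t,(-\infty,s]).
$$

**Lemma 2** *For every admissible measure $K$ there is exactly one subcoupling with $Q=A_QB_Q\,K$. If $Q'$ corresponds to $K'$, then*

$$
\sup_x|Q(I_x)-Q'(I_x)|\le\int A_QB_Q\,d|K-K'|. \tag{13}
$$

**Proof** Apply Lemma 1 to $D=Q-Q'$, for which $a=A_Q-A_{Q'}$ and $b=B_Q-B_{Q'}$. Both $-D$ on $H_+$ and $D$ on $H_-$ are at most $A_QB_Q|K-K'|$. This proves (13) and uniqueness.

Take $\alpha,\beta$ from (5), and let $U_j=\{\alpha\ge1/j\}$ and $V_j=\{\beta\ge1/j\}$. By disintegrating the finite measure $\alpha\beta K$, we can write

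$$
K=\mu(ds)k_1(s,dt)=\nu(dt)k_2(t,ds),
$$

with $k_1(s,V_j)$ and $k_2(t,U_j)$ finite for all $s,t,j$.

Let $h:\mathbb R^2\to[0,1]$ be Borel and vanish outside some $\mathbb R\times V_j$. Let $\rho_s=h(s,\cdot)k_1(s,\cdot)$, with continuous part $\rho_s^c$, and define

$$
(\Phi h)(s,t)=\exp\{-\rho_s^c(-\infty,t]\}\prod_{v\le t}(1+\rho_s\{v\})^{-1}.
$$

This is a Borel function with values in $[0,1]$. It decreases when $h$ increases, and

$$
(\Phi h)(s,t)=1-\int_{(-\infty,t]}(\Phi h)(s,v)\,h(s,v)\,k_1(s,dv). \tag{14}
$$

Define $\Psi$ in the same way, with the coordinates exchanged.

Fix $m,n$. Starting from $B^0=1$, set

$$
A^r=\Phi\big(1_{V_n}(t)B^r\big),\qquad B^{r+1}=\Psi\big(1_{U_m}(s)A^r\big).
$$

By induction, $A^r$ increases and $B^r$ decreases in $r$. Call the limits $A_{mn}$ and $B_{mn}$. Dominated convergence in (14), and in its analogue for $\Psi$, shows that

$$
Q_{mn}=1_{U_m\times V_n}A_{mn}B_{mn}\,K
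$$

is a subcoupling. It also shows that $A_{Q_{mn}}=A_{mn}$ for $s\in U_m$ and $B_{Q_{mn}}=B_{mn}$ for $t\in V_n$.

Another induction on $r$ shows that $A_{mn}$ increases in $m$ and decreases in $n$, while $B_{mn}$ does the opposite. We can therefore let first $m\to\infty$ and then $n\to\infty$, obtaining pointwise limits $A_\infty,B_\infty$.

At each of these two stages the measures converge in total variation. On $U_j\times V_j$ this follows from dominated convergence. Outside that set every subcoupling has mass at most $\mu(U_j^c)+\nu(V_j^c)$, and by Fatou's lemma so does the limit. For any two subcouplings,

$$
\int\sup_t|A_Q(s,t)-A_{Q'}(s,t)|\,\mu(ds)\le|Q-Q'|(\mathbb R^2),
$$

and similarly for $B$. Take almost everywhere convergent subsequences at each stage. It follows that the subcoupling $Q=A_\infty B_\infty K$ has $A_Q=A_\infty$ and $B_Q=B_\infty$ outside a negligible set. $\square$

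**Proof of Theorem 3** (a) Uniqueness follows from Theorem 1(b) and (c). We prove existence in three steps.

*Step 1: a regularized equation.* Let $\mathcal S$ be the set of survival functions with margins $\mu,\nu$. It is convex. It is also compact in the supremum norm, since by Sklar's theorem it is the image of the compact set of copulas under $C\mapsto C(S_1,S_2)$.

Fix $\eta>0$. For $R\in\mathcal S$, let $Q$ be given by Lemma 2 with $K=\Theta/\max(R,\eta)$, and put

$$
\widetilde R(s,t)=1-F_1(s)-F_2(t)+Q(I_{(s,t)}).
$$

Then

$$
\widetilde R(s,t)=S_2(t)-\int_{(-\infty,s]}A_Q(u,t)\,\mu(du)=S_1(s)-\int_{(-\infty,t]}B_Q(s,v)\,\nu(dv). \tag{15}
$$

So $\widetilde R$ is right-continuous, nonincreasing in each variable, and has nonnegative rectangle increments. Composition with a nondecreasing convex function preserves these properties. By (15), $\max(\widetilde R,0)$ also has the required limits at $\pm\infty$, so it belongs to $\mathcal S$.

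For $R,R'\in\mathcal S$ we have $|K-K'|\le\eta^{-1}\|R-R'\|_\infty K$. Hence (13) gives

$$
\|\widetilde R-\widetilde R'\|_\infty\le\eta^{-1}\|R-R'\|_\infty.
$$

By Schauder's theorem, a continuous map of a nonempty compact convex subset of a Banach space into itself has a fixed point. Let $S_\eta$ be a fixed point of $R\mapsto\max(\widetilde R,0)$. Denote its distribution by $P_\eta$, the conditional survival functions of $P_\eta$ by $A_\eta,B_\eta$, and the corresponding subcoupling by $Q_\eta$.

If $S_\eta(x)>0$, then $P_\eta$ and $Q_\eta$ have the same distribution function on $I_x$. They therefore agree on $I_x$, and so do their functions $A$ and $B$, outside a negligible set. By right-continuity, $\{S_\eta>0\}$ is a countable union of such quadrants. It follows that $P_\eta$ has cross ratio

$$
\Theta_\eta=\min(S_\eta/\eta,1)\,\Theta,
$$

both sides of (4) being zero on $\{S_\eta=0\}$.

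*Step 2: the limit on $\{S>0\}$.* Let $\eta\downarrow0$ along a sequence for which $S_\eta\to S\in\mathcal S$ uniformly, and let $P$ be the distribution of $S$.

Suppose that $S(x)>0$. For all small $\eta$ in the sequence, $S_\eta(x)>\eta$, so $\Theta_\eta=\Theta$ on $I_x$. By Theorem 1, all these $S_\eta$ coincide on $I_x$. They therefore equal $S$ there, and $P$ satisfies (4) on $I_x$. Consequently (4) holds on $\{S>0\}$.

*Step 3: the limit on $\{S=0\}$.* We must show that $AB=0$ on this set, $\Theta$-almost everywhere. For fixed $t$,

$$
S(s,t)=\int_{(s,\infty)}A(u,t)\,\mu(du).
$$

Hence $A(s,t)=0$ for $\mu$-almost every $s$ that is not an atom and has $S(s,t)=0$. Using rational $t$ and right-continuity in $t$, we can choose one exceptional null set for all $t$. The same argument applies to $B$.

Outside a negligible set, only the countably many points $x=(s,t)$ with $\mu\{s\}\nu\{t\}>0$ remain. At such a point, $\mu\{s\}A_\eta(x)=S_\eta(s-,t)-S_\eta(s,t)$. Uniform convergence therefore gives $A_\eta(x)\to A(x)$. Taking a positive part cannot enlarge a jump, so (15) gives $A_\eta(x)\le A_{Q_\eta}(x)$. The same statements hold for $B$. If $S(x)=0$, then

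$$
A_\eta(x)B_\eta(x)\Theta\{x\}\le\max\{S_\eta(x),\eta\}\,Q_\eta\{x\}\to0.
$$

This proves (a).

(b) The measure $\Gamma$ is concentrated on $\{S_1>0\}\times\{S_2>0\}$ and vanishes on negligible sets. So $AB>0$ holds $\Gamma$-almost everywhere, and (4) holds for $\Theta_P$.

Choose $s_0,t_0$ with $S_1(s_0)S_2(t_0)>0$, and let $c>0$. Put

$$
U=\{s\le s_0:A(s,t_0)\ge c\}\cup\{S_1=0\},\qquad V=\{t\le t_0:B(s_0,t)\ge c\}\cup\{S_2=0\}.
$$

By monotonicity, $AB\ge c^2$ holds $\Gamma$-almost everywhere on $U\times V$. Thus $\Theta_P(U\times V)\le c^{-2}$. Taking $s_0,t_0$ close to the upper endpoints of the margins, and then $c$ small, gives (6). $\square$

**Proof of Theorem 4** Let the margins have positive densities on $(0,\infty)$. Let $\theta>0$ be admissible, and assume that almost all its horizontal and vertical sections are locally integrable on $(0,\infty)$ under the respective margins. The distribution $P$ of Theorem 3 has density $\theta AB/S$ with respect to $\mu\otimes\nu$ on $\{S>0\}$.

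Put $\tau(s)=\sup\{t:S(s,t)>0\}$. For almost every $s$, the function $A(s,\cdot)$ solves a linear integral equation on $(0,\tau(s))$. Hence, for $0<t_0\le t<\tau(s)$,

$$
A(s,t)=A(s,t_0)\exp\left\{-\int_{t_0}^t\frac{\theta B}{S}(s,v)\,\nu(dv)\right\},\qquad\int_{t_0}^t\frac BS(s,v)\,\nu(dv)=\ln\frac{S(s,t_0)}{S(s,t)}. \tag{16}
$$

Since $A(s,0+)=1$, we get $A>0$ almost everywhere on $\{S>0\}$. The same holds for $B$. So the ratio (1) is defined and equals $\theta$ almost everywhere on this set.

Assume also that $\theta$ is bounded away from zero near each zero of $S$. If $\tau(s)<\infty$, then (16) gives

$$
A(s,t)\le\{S(s,t)/S(s,t_0)\}^c\to0\qquad(t\uparrow\tau(s)),
$$

for some $c>0$ and some $t_0$ close to $\tau(s)$. If $\tau(s)=\infty$, this limit of $A$ is zero as well. Therefore

$$
P\{S=0\}=\int A(s,\tau(s)-)\,\mu(ds)=0,
$$

and $P$ is absolutely continuous.

(a) A continuous positive $\theta$ satisfies all these assumptions. Any distribution as in (a) satisfies (4) on $\{S>0\}$. It also satisfies (4) on $\{S=0\}$, by the first part of Step 3 above. It is therefore unique.

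If $\theta\ge1$, letting $t_0\downarrow0$ in (16) gives $A\le S/S_1$. Hence $S(s,t)/S_1(s)$ is nondecreasing in $s$ as long as $S(s,t)>0$. This ratio is continuous and starts at $S_2(t)>0$. Thus $S\ge S_1S_2>0$ everywhere.

(b) Suppose that $\alpha$ and $\beta$ exist. We may assume that they are at most 1. Choose positive marginal densities equal to $\alpha/(3\ell)$ and $\beta/(3\ell)$ on $(0,\ell)$, and put $\theta=1$ outside $W$. Then $\theta\in L^1(\mu\otimes\nu)$, and $S\ge1/3$ on the closure of $W$. All the assumptions above hold, and $P$ has the required properties.

Conversely, let $f$ be the density of a distribution as in (b), and let $r<\ell$. The functions

$$
\alpha_r(s)=\int_r^\infty f(s,v)\,dv,\qquad\beta_r(t)=\int_r^\infty f(u,t)\,du
$$

are positive almost everywhere on $(0,\ell)$. By (1), $\alpha_r\beta_r\theta\le f$ almost everywhere on $(0,r)^2$. Their level sets, with $r$ close to $\ell$, give (6) for uniform margins on $(0,\ell)$. Hence (5) holds. $\square$

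**Proof of Theorem 5** We first check measurability. Let the margins and a locally bounded function $\theta$ depend in a Borel way on a Euclidean parameter $\omega$. By the concordance interpretation in Sect. 2, equation (4) is equivalent to countably many equalities between integrals with respect to $P\otimes P$, one for each compact rational rectangle in $O^2$. The pairs $(\omega,P)$ satisfying (4) and the marginal constraints thus form a Borel set.

By Theorem 3, this set is the graph of a map $\omega\mapsto P$. A map between standard Borel spaces with a Borel graph is Borel (Kechris 1995, Theorem 14.12).

Put $\mu_{j|0}=\mu_j$. Suppose that kernels $\mu_{j|i-1}(\cdot\mid t_1,\dots,t_{i-1})$ have been defined for $j\ge i$. For $j>i$, let $P_{ij}$ be the kernel with margins $\mu_{i|i-1},\mu_{j|i-1}$ and cross ratio $\theta_{ij}$. Define $\mu_{j|i}$ by the disintegration

$$
P_{ij}(dt_i,dt_j)=\mu_{i|i-1}(dt_i)\,\mu_{j|i}(dt_j).
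$$

Let $T$ have distribution $\mu_{1|0}(dt_1)\mu_{2|1}(dt_2)\cdots\mu_{d|d-1}(dt_d)$. Integrating $\mu_{j|i}$ against $\mu_{i|i-1}$ gives $\mu_{j|i-1}$. Backward induction on $i$, starting at $j-1$, therefore shows that $\mu_{j|i}$ is the conditional distribution of $T_j$ given $T_1,\dots,T_i$. So $T$ has the required margins and the conditional pair distributions $P_{ij}$.

For any other solution, forward induction on $i$ and the uniqueness in Theorem 3 give the same kernels almost surely. $\square$

**Proof of Corollary 1** Let $E_n$ be the measure (7) for the pair $(P_n,P)$, and let $S^{(n)}$ be the survival function of $P_n$. As in (8), $E_n(\mathbb R^2)\to0$, and so $S^{(n)}\to S$ uniformly.

If $S(x)>0$, then (11), with $P$ in the role of $P'$, gives

$$
\sup_{y\le x}N(y)\le\frac{E_n(\mathbb R^2)+\|S^{(n)}-S\|_\infty}{S(x)}\to0.
$$

Integrating over the remaining coordinate shows that $A_n\to A$ and $B_n\to B$ in $L^1(I_x\cap(0,1)^2)$.

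Let $g_n=\theta_nA_nB_n/S^{(n)}$ on $\{S^{(n)}>0\}$ and $g_n=0$ elsewhere, and define $g$ likewise. Then $g_n\to g$ in measure on $\{S>0\}$.

The interior of $\{S=0\}$ has no $P$-mass, and its boundary has Lebesgue measure zero. If $P$ is absolutely continuous, its density is therefore $g$. Since $P_n\ge g_n\,ds\,dt$, dominated convergence gives

$$
\sup_G\{P(G)-P_n(G)\}\le\iint(g-g_n)^+\,ds\,dt\to0.\qquad\square
$$
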